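# Eliminating Weak Constraints from ASP(Q) by Commuting Quantifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The language ASP$^\omega$(Q) of Mazzotta, Ricca and Truszczynski quantifies over optimal answer sets of programs with weak constraints. Its authors showed that a program with $n$ quantifiers can be rewritten into plain ASP(Q) with at most $n+1$ alternating quantifiers. However, their rewriting first normalizes the input and then iterates five transformations. In this paper we replace it with one construction, based on the observation that a quantifier over optima equals two opposite ordinary quantifiers *in either order*. The construction handles non-ground programs and uses only $\max(n,2)$ quantifiers. For ground programs with non-recursive aggregates and fixed $n\ge2$, it follows that coherence is $\Sigma_n^P$-complete or $\Pi_n^P$-complete, according to the first quantifier. For such programs and fixed $n\ge1$, we also prove directly that deciding whether an atom is in some optimal quantified answer set is $\Delta_{n+1}^P$-complete.

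## 1 Introduction

In answer set programming (ASP), the solutions of a problem are described as the answer sets of a logic program (Gelfond and Lifschitz 1991; Brewka et al. 2011). Weak constraints rank these solutions (Buccafurri et al. 2000). Quantifiers over answer sets give the language ASP(Q), which reaches every level of the polynomial hierarchy (Amendola et al. 2019).

Mazzotta et al. (2024) combined the two features in ASP$^\omega$(Q) and proved two central results. Their Theorem 1 rewrites a program with $n$ quantifiers into an alternating program without weak constraints that has at most $n+1$ quantifiers. It underlies their upper bounds for coherence. Their Theorem 5 shows that global weak constraints on $n$ alternating quantifiers express $\Delta_{n+1}^P$-complete problems.

However, the proof of the first result is long. It normalizes the input, verifies five transformations, and analyzes an algorithm that applies them repeatedly. The second result is derived from a completeness theorem of Krentel (1992).

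In this paper we prove both results from first principles. A solution is optimal if it is at least as good as every rival, and it makes no difference whether the rival is named before or after the solution. We can therefore replace each quantifier by a pair of quantifiers, ordered so that neighboring pairs share a block. The resulting sentence is transcribed into ASP(Q) in one pass, with no normalization and no iteration.

The simpler argument gives the better bound $\max(n,2)$ (Theorem 1). For ground programs with non-recursive aggregates, this settles the complexity of coherence for every $n\ge2$ (Theorem 2). Mazzotta et al. left this question open, and Cuteri et al. (2026) answered it for $n=2$. In the same setting, one reduction proves both the $\Delta_{n+1}^P$ result and its $\Theta_{n+1}^P$ variant, and we allow local weak constraints in both (Theorem 3).

## 2 Answer Set Programming

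*Syntax.* We work in the language of Mazzotta et al. (2024). Terms are variables, symbolic constants and non-negative integers. A *rule* has the form $h\leftarrow B$. The head $h$ is a standard atom, or is absent, in which case the rule is a *constraint*. The body $B$ is a conjunction of standard atoms and $\#count$ or $\#sum$ aggregates, each possibly negated by $\sim$. A *weak constraint* has the form $\leftarrow_w B\ [w@l,T]$, with a body of standard literals, a weight $w$, a level $l$ and a tuple of terms $T$.

A *program* $P$ is a finite set of safe rules and safe weak constraints. It is *plain* if it equals its set of rules $\mathcal R(P)$. Choice rules abbreviate ordinary rules, and we identify a set of ground atoms with the corresponding facts. The programs we construct also use the standard built-in comparisons and unary minus (Calimeri et al. 2020).

*Semantics.* The *Herbrand base* of $P$ consists of the ground atoms over its predicates and constants. The *reduct* $P^I$ keeps the ground rules whose bodies are true in the set of atoms $I$, and deletes their negative literals. A model $I$ of $P$ is an *answer set* if no proper subset of $I$ is a model of $P^I$. The set of answer sets is $AS(P)$, and $P$ is *coherent* if this set is non-empty.

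We use two elementary facts without comment. By safety, grounding over additional constants has no effect. An atom that is a fact, or that heads no rule, may be replaced in rule bodies by its truth value.

The set $I$ *violates* a triple $(w,l,T)$, with $w$ and $l$ integers, if some ground weak constraint labeled $[w@l,T]$ has a body true in $I$. The *cost* of $I$ at level $l$ is the total weight of the violated triples of that level. We say that $J$ *dominates* $I$ if $J$ is cheaper at the highest level where their costs differ, and we write $I\preceq J$ otherwise. As a lexicographic comparison, $\preceq$ is a total preorder. The least elements of a set $X$ are called *optimal* and form the set $Opt(X)$.

We need the splitting theorem of Lifschitz and Turner (1994), whose proof we include because aggregates are allowed.

**Lemma 1 (Splitting).** *Let $A$ and $B$ be plain programs such that no head predicate of $B$ occurs in $A$. Let $I_A$ be the restriction of $I$ to the predicates of $A$. Then $I\in AS(A\cup B)$ if and only if $I_A\in AS(A)$ and $I\in AS(B\cup I_A)$.*

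*Proof.* Both sides imply that $I$ is a model of $A\cup B$, so assume this and compare the minimality conditions. If $J\subsetneq I_A$ is a model of $A^I$, then $J\cup(I\setminus I_A)$ is a model of $(A\cup B)^I$, since all heads of $B^I$ lie in $I\setminus I_A$. If $J$ is a model of $B^I$ with $I_A\subseteq J\subsetneq I$, then it is also a model of $A^I$. Conversely, let $J\subsetneq I$ be a model of $(A\cup B)^I$. Then either $J_A\subsetneq I_A$ is a model of $A^I$, or $J$ is a model of $B^I\cup I_A$. $\square$

## 3 Quantified Answer Set Programming with Weak Constraints

An ASP$^\omega$(Q) program has the form

$$\Pi=\Box_1P_1\ \cdots\ \Box_nP_n:C:C^w .$$

Each $\Box_i$ is $\exists$ or $\forall$, and each $P_i$ is a program, whose weak constraints are called *local*. The program $C$ is plain and stratified, and may contain constraints. The set $C^w$ consists of *global* weak constraints over the Herbrand base of $P_1$. We call $\Pi$ *existential* or *universal* according to $\Box_1$, and *alternating* if adjacent quantifiers differ. It is *plain* if it has no weak constraints at all.

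Each subprogram passes its answer set to the next one. Put $H_0=\emptyset$, and for $M\subseteq H_i$ let

$$\mathit{fix}_i(M)=M\cup\{\leftarrow a\mid a\in H_i\setminus M\}.$$

For $i\ge1$, the set $H_i$ is the Herbrand base of $P_i\cup \mathit{fix}_{i-1}(M)$, which does not depend on $M$. Let $X_i(M)=AS(P_i\cup \mathit{fix}_{i-1}(M))$, ordered by the weak constraints of $P_i$. Define

$$
\begin{aligned}
\Phi_{n+1}(M)&\iff C\cup \mathit{fix}_n(M)\text{ is coherent},\\
\Phi_i(M)&\iff \Box_i\,N\in Opt(X_i(M))\ \ \Phi_{i+1}(N)\qquad(1\le i\le n).
\end{aligned}
$$

The program $\Pi$ is *coherent* if $\Phi_1(\emptyset)$ holds. For existential $\Pi$, the set of *quantified answer sets* is

$$QAS(\Pi)=\{M\in Opt(X_1(\emptyset))\mid \Phi_2(M)\}.$$

A quantified answer set is *optimal* if no other one dominates it under the weak constraints of $P_1\cup C^w$.

## 4 Modeling optimality with two quantifiers

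Let $X$ be a finite, possibly empty set with a total preorder $\preceq$. Let $X^\bot=X\cup\{\bot\}$, where the new element $\bot$ stands for passing. For a candidate $x\in X^\bot$ and a rival $y\in X^\bot$, define

$$G(x,y)\iff x\ne\bot\ \text{ and }\ (y=\bot\text{ or }x\preceq y).$$

Thus $x$ is optimal exactly when $G(x,y)$ holds for all $y$.

**Lemma 2 (Either order).** *For every predicate $\varphi$, with $x$ and $y$ ranging over $X^\bot$,*

$$
\begin{aligned}
\exists x\in Opt(X)\ \varphi(x)&\iff\exists x\forall y\,(G(x,y)\wedge\varphi(x))\iff\forall y\exists x\,(G(x,y)\wedge\varphi(x)),\\
\forall x\in Opt(X)\ \varphi(x)&\iff\forall x\exists y\,(G(x,y)\to\varphi(x))\iff\exists y\forall x\,(G(x,y)\to\varphi(x)).
\end{aligned}
$$

*Proof.* In the first line, each statement clearly implies the next. Apply the third statement to an optimal $y$, or to $y=\bot$ if $X$ is empty. The resulting $x$ lies in $X$, so $y$ is optimal and $x\preceq y$. Hence $x$ is optimal, which gives the first statement. The second line is the negation of the first, applied to $\neg\varphi$. $\square$

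We apply the lemma to all quantifiers of $\Pi$. Put $x_0=\emptyset$, and let $x_i$ and $y_i$ range over $X_i(x_{i-1})^\bot$. As an argument of $X_i$, $\mathit{fix}_i$ or $\Phi_i$, the value $\bot$ is read as $\emptyset$. Write $G_i$ for $G(x_i,y_i)$. Let $\circ_i$ be $\wedge$ if $\Box_i=\exists$, and $\to$ otherwise.

**Definition 1 (Matrix and prefix).** The *matrix* of $\Pi$ is

$$\Psi=G_1\circ_1\bigl(G_2\circ_2\cdots(G_n\circ_n\Phi_{n+1}(x_n))\cdots\bigr).$$

The $i$-th *pair* binds $x_i$ by $\Box_i$ and $y_i$ by the opposite quantifier. To form the *prefix* $\mathbf Q$, list pairs $1,\dots,n$. Order them internally so that pairs 1 and 2 begin with $\Box_1$, and each later pair begins with the quantifier that ends its predecessor. Finally, if $n\ge2$, swap the second and third entries of the list.

Intuitively, $\Psi$ says that the first player to be caught loses, and that $C$ decides if nobody is caught. For $\Box_1=\exists$, the swap turns

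$$(\exists\forall)(\exists\forall)(\forall\exists)(\exists\forall)\cdots\qquad\text{into}\qquad\exists\exists\ \ \forall\forall\forall\ \ \exists\exists\ \ \forall\cdots.$$

The first two pairs occupy two blocks of equal quantifiers, and each further pair adds one block. So $\mathbf Q$ has $\max(n,2)$ blocks. It starts with $\Box_1x_1$, and $x_{i-1}$ always precedes $x_i$ and $y_i$.

**Example 1 (Prefixes).**

| Quantifiers of $\Pi$ | Prefix $\mathbf Q$ |
|---|---|
| $\exists\exists$ | $\exists x_1x_2\ \forall y_1y_2$ |
| $\exists\forall$ | $\exists x_1y_2\ \forall y_1x_2$ |
| $\exists\forall\exists$ | $\exists x_1y_2\ \forall y_1x_2y_3\ \exists x_3$ |

**Proposition 1 (Prenex form).** *The program $\Pi$ is coherent if and only if $\mathbf Q\Psi$ is true. If $\Pi$ is existential, then $QAS(\Pi)$ is the set of values of $x_1$ that satisfy $\mathbf Q\Psi$ with its first quantifier removed.*

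*Proof.* By Lemma 2, whichever way pair $i$ is ordered,

$$\Phi_i(x_{i-1})\iff(\text{pair }i)\ \bigl(G_i\circ_i\Phi_{i+1}(x_i)\bigr).$$

Substitute these equivalences into one another. Every range contains $\bot$, so it is non-empty, and the quantifiers can be pulled past the earlier formulas $G_i$. This gives $\mathbf Q\Psi$ before the swap.

To justify the swap, let $\Box_1=\exists$, the other case being dual. Let $u$ be the first variable of pair 2. The sentence is equivalent to $\exists x_1\forall y_1\exists u\,(G_1\wedge\chi)$, where $\chi$ contains the remaining quantifiers. Now $u$ does not occur in $G_1$, and $y_1$ occurs neither in $\chi$ nor in any range. So both orders of $\forall y_1$ and $\exists u$ express $(\forall y_1G_1)\wedge(\exists u\,\chi)$.

For each value of $x_1$, the formula following $\exists x_1$ is therefore equivalent to $(\forall y_1G_1)\wedge\Phi_2(x_1)$. This says that $x_1\in QAS(\Pi)$. $\square$

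## 5 Rewriting into plain ASP(Q)

It remains to transcribe $\mathbf Q\Psi$. We write one program for each variable and one for the matrix.

*Copies.* For each label $z\in\{x_1,y_1,\dots,x_n,y_n,c\}$, let $E^z$ be the expression $E$ with its predicates renamed to fresh ones reserved for $z$. The copy $x_1$ keeps the original names. All auxiliary predicates below are fresh. Let $P/g$ be the program $P$ with the atom $g$ added to every body.

For $z\in\{x_i,y_i\}$, and for $z=c$ with $i=n+1$, let $\mathit{link}(z)$ consist of the rules

$$a^z\leftarrow a^{x_{i-1}}\qquad\text{and}\qquad\leftarrow a^z,\ \sim a^{x_{i-1}}\qquad\qquad(a\in H_{i-1}).$$

If the true atoms of the copy $x_{i-1}$ are $M^{x_{i-1}}$, then evaluating that copy turns $\mathit{link}(z)$ into $\mathit{fix}_{i-1}(M)^z$.

These rules need not be listed atom by atom, since two rules with variables per predicate suffice. To confine the constraint to $H_{i-1}$, add $V\ne d$ for each of its variables $V$ and each constant $d$ of $\Pi$ that does not occur in $H_{i-1}$.

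**Definition 2 (Program for a variable).** For $z\in\{x_i,y_i\}$, let

$$D_z=\{go^z\leftarrow{\sim}pass^z,\ \ pass^z\leftarrow{\sim}go^z\}\ \cup\ \bigl(\mathcal R(P_i)^z\cup \mathit{link}(z)\bigr)/go^z .$$

The *code* of the value $\bot$ of $z$ is $\{pass^z\}$. The code of any other value $M$ is $\{go^z\}\cup M^z$.

**Definition 3 (Program for the matrix).** The program $C'$ contains the fact $ok_0$ and a fact $num(k)$ for each integer $k$ in $\Pi$. For each $i$, each $z\in\{x_i,y_i\}$ and each weak constraint $\leftarrow_wB\ [w@l,T]$ of $P_i$, it contains

$$v_z(w,l,T)\leftarrow B^z,\ num(w),\ num(l),$$

where the tuples $T$ are padded to a common length with a fresh constant. For each $i$, it contains

$$
\begin{aligned}
more_i(L)&\leftarrow num(L),\ S_i(L)>0\\
less_i(L)&\leftarrow num(L),\ S_i(L)<0\\
masked_i(L)&\leftarrow more_i(L),\ less_i(L'),\ L<L'\\
dom_i&\leftarrow go^{y_i},\ more_i(L),\ {\sim}masked_i(L)\\
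ok_i&\leftarrow ok_{i-1},\ go^{x_i},\ {\sim}dom_i ,
\end{aligned}
$$

where, for a tuple of variables $\vec V$ of that length,

$$S_i(L)=\#sum\{W,\vec V,0:v_{x_i}(W,L,\vec V);\ \ -W,\vec V,1:v_{y_i}(W,L,\vec V)\}.$$

Finally, $C'$ contains

$$\{\leftarrow ok_{i-1},{\sim}ok_i\mid\Box_i=\exists\}\ \cup\ \bigl(C^c\cup \mathit{link}(c)\bigr)/ok_n. \tag{1}$$

Let $\Pi'$ have one quantifier for each block of $\mathbf Q$, of the same type as that block. Its subprogram is the union of the programs $D_z$ for the variables $z$ of the block. The final program of $\Pi'$ is $C'$, which is stratified because $C$ is.

**Theorem 1 (Rewriting).** *Let $\Pi$ be an ASP$^\omega$(Q) program with $n$ quantifiers, ground or not. The program $\Pi'$ is plain, alternating and computable in polynomial time. It has $\max(n,2)\le n+1$ quantifiers and begins with $\Box_1$. It is coherent if and only if $\Pi$ is. If $\Pi$ is existential, then $QAS(\Pi)=\{M'\cap H_1\mid M'\in QAS(\Pi')\}$.*

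*Proof.* The form and the computability of $\Pi'$ are immediate from the construction. By Proposition 1, it suffices to show that $\Pi'$ expresses $\mathbf Q\Psi$.

(Prefix) Let $z\in\{x_i,y_i\}$, and suppose that the codes of the variables preceding $z$ are given as facts. Use Lemma 1 to split off these facts and the first two rules of $D_z$. If $pass^z$ is chosen, every remaining body is false. If $go^z$ is chosen, the remaining rules evaluate to $(\mathcal R(P_i)\cup \mathit{fix}_{i-1}(x_{i-1}))^z$. So the answer sets consist of the given facts and the code of an arbitrary value of $z$.

No head predicate of $D_z$ or of $C'$ occurs in the program of an earlier variable. Hence the constraints passed on between the subprograms of $\Pi'$ are vacuous, and only the facts matter. By Lemma 1, choosing an answer set of a block amounts to choosing values for its variables one after another. Thus the quantifiers of $\Pi'$ act as $\mathbf Q$.

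(Matrix) Suppose that all codes are given as facts. The rules of $C'$ outside (1) are non-recursive and include no constraints. Together with the facts they have a unique answer set, which we split off.

If neither $x_i$ nor $y_i$ is $\bot$, then $S_i(L)$ is the cost of $x_i$ minus the cost of $y_i$ at level $L$. So $dom_i$ holds exactly when $x_i$ costs more at some level and costs less at no higher level, that is, when $y_i$ dominates $x_i$. If $y_i=\bot$, then $dom_i$ is false. If $x_i=\bot$, then $ok_i$ is false. Therefore $ok_i$ holds exactly when $G_1,\dots,G_i$ all hold.

If all $G_i$ hold, then (1) evaluates to $(C\cup \mathit{fix}_n(x_n))^c$. Otherwise $ok_n$ is false, and (1) is satisfied exactly when the first failing $G_i$ has $\Box_i=\forall$. In both cases, $C'$ with the given facts is coherent if and only if $\Psi$ holds.

Finally, the copy $x_1$ keeps its names, so $M'\cap H_1$ is the value of $x_1$ for each $M'\in QAS(\Pi')$. The last claim follows from the second part of Proposition 1. $\square$

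## 6 Complexity issues

In this section $n$ is fixed, programs are ground, aggregates are non-recursive, and integers are written in binary. Then only the atoms occurring in $\Pi$ matter. Moreover, membership in $X_i(M)$, domination and $\Phi_{n+1}$ are decidable in polynomial time. Restrictions of this kind are implicit in the bounds of Mazzotta et al. (2024), which rely on those for propositional ASP(Q).

We use the following standard description of the hierarchy (Stockmeyer 1976; Wrathall 1976). A predicate of a string $s$ is in $\Sigma_n^P$ exactly when it can be written as $\exists z_1\forall z_2\cdots z_n\,V(s,z_1,\dots,z_n)$, with strings $z_i$ of polynomial length and a polynomial-time test $V$. The class $\Pi_n^P$ is dual. For each input length, a NAND circuit for $V$ can be built in polynomial time (Ladner 1975). Running the quantifiers in parallel shows that $\Sigma_n^P$ is closed under conjunctions of polynomial length.

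The class $\Delta_{n+1}^P$ consists of the problems solvable in polynomial time with a $\Sigma_n^P$ oracle. The class $\Theta_{n+1}^P$ allows only logarithmically many queries.

**Observation 1 (Programs from predicates).** *Let $R(s,u)$ be in $\Sigma_n^P$, where $u$ is a bit string whose length is polynomial in $|s|$ and computable from $s$ in polynomial time. From $s$ one can build, in polynomial time, a plain alternating existential program with $n$ quantifiers whose quantified answer sets, restricted to atoms for the bits of $u$, are exactly the $u$ with $R(s,u)$.*

*Proof.* Let $P_1$ contain a choice rule for each bit of $u$ and $z_1$. For $i\ge2$, let $P_i$ contain one for each bit of $z_i$. Let $C$ contain facts for the true bits of $s$, and the rules $g\leftarrow{\sim}p$ and $g\leftarrow{\sim}q$ for each gate $g$ with inputs $p,q$. Add $\leftarrow{\sim}out$ for the output gate. Then $C$ is stratified, and it accepts exactly the choices that satisfy $V$. $\square$

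**Theorem 2 (Coherence).** *For ground programs with non-recursive aggregates and $n$ quantifiers, coherence is in $\Sigma^P_{\max(n,2)}$ for existential programs and in $\Pi^P_{\max(n,2)}$ for universal programs. For $n\ge2$, these two problems are complete for $\Sigma_n^P$ and $\Pi_n^P$, respectively.*

*Proof.* (Membership) Represent the variables of $\mathbf Q$ by bit strings, with one extra bit for $\bot$. Read any string outside the range of its variable as $\bot$. Decoding the strings in order and evaluating $\Psi$ takes polynomial time, so Proposition 1 gives the bound.

(Hardness) Apply Observation 1 with $u$ empty. For universal programs, use the same construction with the dual prefix. $\square$

We turn to *brave reasoning*: given an existential program $\Pi$ and an atom $a$, does some optimal quantified answer set contain $a$?

**Theorem 3 (Brave reasoning).** *Let $n\ge1$. For existential ground programs with non-recursive aggregates and $n$ quantifiers, brave reasoning is $\Delta_{n+1}^P$-complete. It is $\Theta_{n+1}^P$-complete if all weak constraints of $P_1\cup C^w$ have the same level and the same weight. Both lower bounds hold for alternating programs without local weak constraints.*

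*Proof.* (Hardness) Let a language in $\Delta_{n+1}^P$ be decided by a machine with an oracle $O\in\Sigma_n^P$. Using a clock and dummy queries, we may assume that on input $s$ it runs in polynomial time and asks exactly $m=m(|s|)$ queries, whatever answers it receives.

For $b\in\{0,1\}^m$ and a bit $a$, let $R(s,(b,a))$ state that the run with answers $b$ outputs $a$, and that each query answered by 1 belongs to $O$. This predicate is in $\Sigma_n^P$.

The string $b^*$ of correct answers satisfies $R$ together with the correct output. Suppose that another string $b$ satisfies $R$, and let $j$ be the first position where it differs from $b^*$. The two runs ask the same $j$-th query, so $b_j=1$ would force $b_j^*=1$. Hence $b_j=0$ and $b_j^*=1$. Thus $b^*$ is the largest admissible string, read as a binary number.

Take the program of Observation 1 for $R$, and add the global weak constraints

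$$\leftarrow_w{\sim}b_j\ \ [2^{m-j}@1,\,j]\qquad(1\le j\le m).$$

A quantified answer set with answers $b$ costs $2^m-1-b$. So the optimal ones have $b=b^*$, and they contain $a$ exactly when the machine accepts $s$.

For a language in $\Theta_{n+1}^P$ we have $m=O(\log|s|)$. We can then replace the $j$-th weak constraint by $2^{m-j}$ copies of weight 1 with distinct tuples.

(Membership) Let $\gamma(M)$ be the integer whose digits are the costs of $M$ at the levels occurring in $P_1\cup C^w$, highest level first. As the base, take any integer greater than 1 that exceeds the sum of all weights. Domination is then the order of $\gamma$. Let $f(M)=2\gamma(M)$ if $a\in M$, and $f(M)=2\gamma(M)+1$ otherwise. The answer is yes exactly when the minimum of $f$ on $QAS(\Pi)$ exists and is even.

We find this minimum by binary search, asking whether some $M\in QAS(\Pi)$ has $f(M)\le k$. For $n\ge2$, these queries are in $\Sigma_n^P$: conjoin $f(x_1)\le k$ to the matrix in Proposition 1 and argue as for Theorem 2. For $n=1$, a preliminary binary search with an NP oracle finds the optimal local cost of $P_1$. Given that cost, membership in $QAS(\Pi)$ is a polynomial-time test, so the queries are in NP.

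The numbers searched have polynomially many bits, so polynomially many queries suffice. If there is one level and one weight, divide all costs by that weight, unless it is zero. The numbers are then polynomially bounded, so logarithmically many queries suffice. $\square$

## 7 Related Work

Theorem 1 establishes the conclusions of Theorem 1 and Corollary 1.1 of Mazzotta et al. (2024), with one construction in place of their Algorithm 1. Several programming devices come from their paper: comparing an answer set with a cloned rival, disabling a program by an atom, and linking renamed copies. Our cost rules are a variant of their *check* program. The simplification comes from Lemma 2, which treats all quantifier patterns alike, and from the value $\bot$, which makes every range non-empty. Their algorithm also merges repeated quantifiers, so on some inputs it returns fewer quantifiers than ours. Its general guarantee is $n+1$.

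The closest later work is by Cuteri et al. (2026), who proved Theorem 2 and the $\Delta_3^P$ part of Theorem 3 for $n=2$. For alternating quantifiers they place a copy of the second subprogram inside the first, which is the rival-first reading of Lemma 2 in that case. They distinguish three quantifier patterns and finish by invoking the results of Mazzotta et al. To our knowledge, the tight bound for general programs with $n\ge3$ quantifiers has not appeared before.

Letting two opponents submit candidates in either order, and then comparing the candidates, is an old idea in complexity theory. It underlies the inclusion $\Delta_2^P\subseteq S_2^P$ of Russell and Sundaram (1998).

The ideas behind Theorem 3 are classical. Maximizing over oracle answers is the method of Krentel (1988, 1992), and binary search over costs was used for weak constraints by Buccafurri et al. (2000). Theorems 5 and 6 of Mazzotta et al. use separate reductions from two cited complete problems. Applying Krentel's method directly to programs covers both classes at once. It needs neither completeness theorem, and no normal form for formulas.

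## 8 Conclusion

A quantifier over optimal answer sets can be read both as $\exists\forall$ and as $\forall\exists$. This gives a one-pass rewriting of ASP$^\omega$(Q) into ASP(Q) with $\max(n,2)$ quantifiers. For ground programs with non-recursive aggregates, it also gives the exact complexity of coherence for each $n\ge2$. The proof of Lemma 2 uses the totality of the preference order, so partial preferences such as subset minimality would need a further idea.
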